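\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand*{\Z}{\mathbb{Z}}
\newcommand*{\C}{\mathbb{C}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\Risk}{\mathcal{R}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{var}
\DeclareMathOperator{\rank}{rank}
\renewcommand{\labelenumi}{\textup{(\alph{enumi})}}

\begin{document}
\title{Area, Bounding Box and the Cost of Estimating\\ Scattering Functions of Overspread Radar Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A randomly fluctuating radar target is described, under the WSSUS assumption, by its scattering function. Weighted delta trains identify this function whenever its support is bounded. We ask how accurately it can be estimated from $L$ independent soundings when the support is known, has area $M\ge1$ and lies in a box of area $A$. We work in the finite Gaussian model to which periodic delta trains reduce, with one unknown value in $[1,2]$ per grid cell.

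For all estimators and all adaptively chosen weights, the worst-case mean squared relative error is at least a constant times $\min\{1,\kappa/L\}$, where $\kappa=MA/(A-M+1)$. For integer $A$ and sufficiently fine grids we construct supports that attain this order. If, in addition, the weights are unimodular and the pulse rate equals the Doppler width of the box, the best asymptotic coefficient of $1/L$ over all supports lies between $MA/(A-M+1)$ and $MA/(A-M)$ in the limit of fine grids. Thus the coefficient is of order $M^2$ for a full box, but falls to about $M/\epsilon$ when a suitable fraction $\epsilon$ of a large box is removed. The extremal supports are highly fragmented, and the gain requires changing the weights between soundings.
\end{abstract}

\section{Introduction}\label{sec:intro}
A delay-Doppler radar transmits a waveform $x$ and receives the echo
\begin{equation}\label{eq:channel}
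y(t)=\iint\eta(\tau,\gamma)\,e^{2\pi i\gamma t}x(t-\tau)\dd\tau\dd\gamma .
\end{equation}
For a fluctuating target the \emph{spreading function} $\eta$ is random. The target is wide-sense stationary with uncorrelated scattering (WSSUS) if $\eta$ has mean zero and
\[
\E\,\eta(\tau,\gamma)\overline{\eta(\tau',\gamma')}=C(\tau,\gamma)\,\delta(\tau-\tau')\,\delta(\gamma-\gamma').
\]
The quantity to be measured is then the \emph{scattering function} $C$.

Oktay, Pfander and Zheltov \cite{OPZ11} recovered $C$ from the echo statistics of a periodically weighted delta train when its support has area $M<1$, however large the bounding box. They also gave an unbiased estimator that repeats one train $L$ times. Pfander and Zheltov \cite{PZ14,PZ15} later extended identification and estimation to every bounded support. What remains is to find the price of a large support, measured in soundings. We show that this price is not determined by the area. The bounding box enters again, and in an unexpected way: estimation can be cheap only if the support leaves part of its box empty.

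We use the gridding of \cite{OPZ11}. Write $[n]=\{0,\dots,n-1\}$. Cut the delay-Doppler plane into cells of size $T\times B$, indexed by $\Z^2$, where $JBT=1$ for a natural number $J$. A \emph{support} is a finite set $\Gamma\subset\Z^2$, and its \emph{area} is $M=|\Gamma|/J$. A \emph{box} is a translate of a set $[n_1]\times[n_2]$. As recalled in Section~\ref{sec:overview}, a sounding by a delta train with $J$-periodic weights $c\in\C^J$ reduces to the observation of
\begin{equation}\label{eq:model}
y=\sum_{\lambda\in\Gamma}\eta_\lambda\,\pi(\lambda)c\in\C^J,\qquad (\pi(a,b)c)_k=e^{2\pi ibk/J}c_{k-a}.
\end{equation}
The $\eta_\lambda$ are independent centered proper complex Gaussian variables with variances $C_\lambda$, drawn afresh in each sounding. All our theorems concern this model.

A \emph{procedure} knows $\Gamma$, performs $L$ soundings and returns an estimate $\widehat C$, which may be biased. It may choose each weight vector at random and in the light of earlier echoes. Its \emph{risk} is
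\[
\sup_{C\in[1,2]^\Gamma}\ \frac1{|\Gamma|}\sum_{\lambda\in\Gamma}\E\bigl(\widehat C_\lambda/C_\lambda-1\bigr)^2 .
\]
Let $\Risk_L(\Gamma)$ be the infimum of the risk over all procedures. Let $\Risk^{u}_L(\Gamma)$ be the infimum over those with unimodular weights, $|c_k|=1$, which is the choice proposed in \cite{OPZ11}.

If $\eta$ were observed directly, the averaged periodogram would have risk $1/L$. This benchmark is available for every shape of area $M\le1$, provided that $J$ is prime and the cells are distinct modulo $J$, because the vectors $\pi(\lambda)c$ are then linearly independent for generic $c$ \cite{LPW05}. For $M\ge1$ and a box of area $A$, the relevant quantity turns out to be
\[
\kappa=\kappa(M,A)=\frac{MA}{A-M+1}.
\]
Our first theorem concerns the box $[A]\times[J]$. Every rectangle of integer area $A$ takes this form when the pulse rate $1/T$ is set equal to its Doppler width.

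\begin{theorem}\label{thm:sharp}
Let $A$ be a natural number.
\begin{enumerate}
\item For every $J$ and every $\Gamma\subseteq[A]\times[J]$ of area $M\ge1$,
\[
\liminf_{L\to\infty}L\,\Risk^u_L(\Gamma)\ge\frac{MA}{A-M+1}.
\]
\item Let $1\le M<A$ and $\eps>0$. There is a number $K$ such that, for every sufficiently large $J$, some $\Gamma\subseteq[A]\times[J]$ with $\lceil MJ\rceil$ cells has the following property. Whenever $K$ divides $L$, cycling through $K$ fixed unimodular chirps gives an unbiased estimator with
\[
\Var\widehat C_\lambda\le(1+\eps)\,\frac{MA}{A-M}\,\frac{C_\lambda^2}{L}
\qquad\text{for all }\lambda\in\Gamma\text{ and all }C\in[0,\infty)^\Gamma .
\]
\end{enumerate}
\end{theorem}

The two constants differ by the factor $1+1/(A-M)$, so they agree asymptotically as the empty area $A-M$ grows. Up to absolute constants, the same law holds for arbitrary weights and every $L$.

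\begin{theorem}\label{thm:general}
Let $1\le M\le A$.
\begin{enumerate}
\item For all $J$ and $L$, every support of area $M$ contained in any box of area $A$ satisfies
\[
\Risk_L(\Gamma)\ge2^{-13}\min\{1,\kappa/L\}\qquad\text{and}\qquad \Risk_L(\Gamma)\ge\frac{M}{L+160M}.
\]
\item If $A$ is an integer and $J$ is sufficiently large, some $\Gamma\subseteq[A]\times[J]$ with $\lceil MJ\rceil$ cells satisfies $\Risk_L(\Gamma)\le2^{11}\min\{1,\kappa/L\}$ for all $L$.
\end{enumerate}
\end{theorem}

For a full box, $\kappa=M^2$. After a suitable one percent of the box has been removed, the coefficient of $1/L$ is at most about $100M$, however large $M$ is. Letting $A\to\infty$ in Theorem~\ref{thm:sharp}(b) shows that the coefficient $M$ in Theorem~\ref{thm:general}(a) is the best possible one in terms of the area alone.

The last theorem shows that $M^2$ is the worst case. It also shows that a gain in order requires both a change of weights and a fragmented support.

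\begin{theorem}\label{thm:quadratic}
Let $\Gamma$ have area $M\ge1$.
\begin{enumerate}
\item A procedure that repeats one fixed weight vector has risk at least $2^{-9}\min\{1,M^2/L\}$.
\item If $\Gamma$ is a disjoint union of $n$ boxes, then $\Risk_L(\Gamma)\ge2^{-13}\min\{1,M^2/(nL)\}$.
\item If the elements of $\Gamma$ are distinct modulo $J$, then $\Risk_L(\Gamma)\le528M^2/L$.
\end{enumerate}
\end{theorem}

The closest earlier work is \cite{OPZ11,PZ15}. These papers study the variance of particular estimators with a repeated train, to which Theorem~\ref{thm:quadratic}(a) applies. In particular, the pointwise variance bound displayed before (24) in the arXiv version of \cite{PZ15}, which does not grow with the area, has no counterpart in the model \eqref{eq:model}. That paper also bounds the condition number of the reconstruction on the full $J\times J$ grid from below, and its Remark~II.5 suggests that a support which is small in its box may be better conditioned. A loss quadratic in the compression ratio, here $M$, was proved in \cite{AKS18} for unstructured covariance estimation from uniformly random projections. A Cram\'er--Rao bound over waveforms for the total power of a group of scatterers is given in \cite{AB26}. We know of no earlier minimax bound that involves the empty area $A-M$, and of no earlier example of dense supports with linear cost.

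Section~\ref{sec:overview} derives the model and recalls how chirps act in it. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:upper} the supports and estimators that attain them. Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Overview of channel sounding}\label{sec:overview}
The reduction to \eqref{eq:model} is the Zak transform identity of operator sampling \cite{PW06,PZ15}. We recall it, with integrals understood weakly, to interpret the model. The proofs do not depend on it.

Let $x=\sum_{k\in\Z}c_k\delta_{kT}$ with $c$ of period $J$. For $(t,\gamma)$ in the cell $[0,T)\times[0,B)$, put
\[
\eta_{(a,b)}(t,\gamma)=e^{2\pi i(\gamma+bB)t}\,\eta(t+aT,\gamma+bB),\qquad
Z(t,\gamma)=\sum_{\lambda\in\Gamma}\eta_\lambda(t,\gamma)\,\pi(\lambda)c .
\]
Splitting the Doppler integral in \eqref{eq:channel} into intervals of length $B$ gives
\[
y(t+nT)=\sum_{a}c_{n-a}\int\eta(t+aT,\gamma)e^{2\pi i\gamma(t+nT)}\dd\gamma
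=\int_0^B e^{2\pi i\gamma nT}Z_{n\bmod J}(t,\gamma)\dd\gamma .
\]
Since $JT=1/B$, the echo and $Z$ determine each other by Fourier inversion.

Suppose that $\eta$ is proper Gaussian and that $C$ takes the value $C_\lambda$ on the cell $\lambda$. Integrating $Z$ against a test function of unit $L^2$ norm gives exactly \eqref{eq:model}, and orthogonal test functions give independent copies. So \eqref{eq:model} counts one degree of freedom per cell and sounding. For a receiver that keeps $n$ of them, our lower bounds hold with $nL$ in place of $L$. Finitely many periodic trains whose spacings are commensurable with $T$ fit on a common refinement of the grid, once zero weights are inserted. Refining the grid changes neither $M$ nor $A$.

Chirps project the target along lines in the delay-Doppler plane. This fact is classical; see \cite{Ber84} and, for the finite model, \cite{FG13}. For an integer $m$, the \emph{chirp of slope $m$} is the $J$-periodic sequence $c_k=e^{\pi imk(k+J)/J}$. It satisfies $c_{k-a}=c_{-a}c_ke^{-2\pi imak/J}$, and therefore
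\begin{equation}\label{eq:chirp}
z_\beta:=\frac1J\sum_{k\in[J]}y_k\,\overline{c_k}\,e^{-2\pi i\beta k/J}
=\sum_{\substack{(a,b)\in\Gamma\\ b-ma\equiv\beta\ (\mathrm{mod}\ J)}}c_{-a}\,\eta_{(a,b)} .
\end{equation}
We say that $m$ \emph{isolates} $\lambda=(a,b)\in\Gamma$ if no other $(a',b')\in\Gamma$ satisfies $b'-ma'\equiv b-ma\pmod J$. In that case the receiver observes
\begin{equation}\label{eq:isolate}
|z_{b-ma}|^2=|\eta_\lambda|^2,
\end{equation}
an exponential variable with mean $C_\lambda$ and variance $C_\lambda^2$. A cell remains isolated when other cells are removed from $\Gamma$.

\section{Limits of scattering function estimation}\label{sec:lower}
Fix $c\in\C^J$ and write $g_\lambda=\pi(\lambda)c$. For a finite set $X\subset\Z^2$, let $G_X$ be the matrix with columns $g_\lambda$, $\lambda\in X$. The \emph{leverage} $p_X(\lambda)$ is the $\lambda$-th diagonal entry of the orthogonal projection of $\C^X$ onto the range of $G_X^*$. Equivalently, with the convention $0/0=0$,
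\begin{equation}\label{eq:variational}
p_X(\lambda)=\sup_{f\in\C^J}\frac{|\langle f,g_\lambda\rangle|^2}{\sum_{\mu\in X}|\langle f,g_\mu\rangle|^2}.
\end{equation}
We use three properties:
\begin{align}
&0\le p_X(\lambda)\le1,\qquad\textstyle\sum_{\lambda\in X}p_X(\lambda)=\rank G_X\le J,\label{eq:trace}\\
&p_Y(\lambda)\le p_X(\lambda)\quad\text{if }\lambda\in X\subseteq Y,\label{eq:monotone}\\
&p_{X+w}(\lambda+w)=p_X(\lambda)\quad\text{for }w\in\Z^2.\label{eq:shift}
\end{align}
The first holds for any orthogonal projection, and the second follows from \eqref{eq:variational}. So does the third, since $g_{\lambda+w}$ is a unimodular multiple of $\pi(w)g_\lambda$ and $\pi(w)$ is unitary.

The echo \eqref{eq:model} has covariance $R=\sum_{\mu\in\Gamma}C_\mu g_\mu g_\mu^*$. For positive $C$, the range of $R$ is the span of the $g_\mu$, which does not depend on $C$. Let $R^{-1}$ denote the inverse on this span, and put
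\[
P_\lambda=C_\lambda\,g_\lambda^*R^{-1}g_\lambda .
\]
These are the leverages of the vectors $\sqrt{C_\lambda}\,g_\lambda$. Hence, for $C\in[1,1+\rho]^\Gamma$,
\begin{equation}\label{eq:weighted}
P_\lambda\le1,\qquad\sum_{\lambda\in\Gamma}P_\lambda\le J,\qquad
\frac{p_\Gamma(\lambda)}{1+\rho}\le P_\lambda\le(1+\rho)\,p_\Gamma(\lambda).
\end{equation}

The next lemma is the van Trees inequality \cite{GL95} for our model. We include the proof to cover adaptive weights.

\begin{lemma}\label{lem:information}
Let $0<\rho\le1$ and $\emptyset\ne\Gamma'\subseteq\Gamma$. Suppose that every weight vector that a procedure may use satisfies
\[
\frac1{|\Gamma'|}\sum_{\lambda\in\Gamma'}P_\lambda^2\le s\qquad\text{for all }C\in[1,1+\rho]^\Gamma .
\]
Then the risk of the procedure is at least $\dfrac{|\Gamma'|}{|\Gamma|}\cdot\dfrac1{Ls+160/\rho^2}$.
\end{lemma}

\begin{proof}
Draw the $C_\lambda$ independently from the density $q(v)=(2/\rho)\sin^2(\pi(v-1)/\rho)$ on $[1,1+\rho]$. It vanishes at the endpoints, and $\int (q')^2/q=4\pi^2/\rho^2$. It suffices to bound the risk averaged over this prior. We may condition on the internal randomness of the procedure, and we may clip each $\widehat C_\lambda$ to $[1,2]$.

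Let $f_C$ be the likelihood ratio of the $L$ echoes with respect to their law for $C\equiv1$. Given the past, each echo is Gaussian on a subspace that does not depend on $C$. Thus $f_C$ is positive and smooth in $C$, and
\[
\frac{\partial\log f_C}{\partial C_\lambda}=\sum_{l=1}^L\Bigl(|g_\lambda^*R^{-1}y|^2-g_\lambda^*R^{-1}g_\lambda\Bigr)^{(l)},
\]
where the superscript indicates the sounding. Given $C$ and the past, $g_\lambda^*R^{-1}y$ is proper Gaussian with variance $P_\lambda/C_\lambda$. The summands are therefore martingale differences with conditional variances $(P_\lambda^{(l)}/C_\lambda)^2$. For $S_\lambda=\partial\log(q(C_\lambda)f_C)/\partial C_\lambda$ all cross terms vanish, and since $C_\lambda\le2$ and $16\pi^2<160$,
\[
\E\,C_\lambda^2S_\lambda^2\le\sum_{l=1}^L\E\,(P_\lambda^{(l)})^2+\frac{160}{\rho^2}=:F_\lambda .
\]
Integration by parts in $C_\lambda$ gives $\E\,(\widehat C_\lambda-C_\lambda)S_\lambda=1$. By the Cauchy--Schwarz inequality, $\E(\widehat C_\lambda/C_\lambda-1)^2\ge1/F_\lambda$. The mean of $F_\lambda$ over $\Gamma'$ is at most $Ls+160/\rho^2$, so Jensen's inequality finishes the proof.
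\end{proof}

A sounding thus distributes a total leverage of at most $J$ among $MJ$ cells, and the information it gives on a cell is the \emph{square} of that cell's share. An even distribution gives $1/M^2$ per cell. Concentrating on $J$ cells at a time gives $1/M$ on average. The next lemma shows that, in the middle of a box, the leverage available for such concentration is at most proportional to the empty area.

\begin{lemma}\label{lem:holes}
Let $\Gamma$ have area $M$ and lie in a box $Q$ of area $A$. There are a set $I\subseteq Q$ with $|I|\ge|Q|/4$ and numbers $e(\lambda)\ge0$ such that
\[
p_\Gamma(\lambda)\le\frac{16}A+e(\lambda)\quad\text{for }\lambda\in\Gamma\cap I,\qquad
\sum_{\lambda\in\Gamma\cap I}e(\lambda)\le\frac{16(A-M)J}{A}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:shift} we may take $Q=[n_1]\times[n_2]$. Put $v_1=\lceil n_1/4\rceil$, $v_2=\lceil n_2/4\rceil$ and
\[
W=[v_1]\times[v_2],\qquad I=\{v_1-1,\dots,n_1-v_1\}\times\{v_2-1,\dots,n_2-v_2\}.
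\]
Then $|I|\ge|Q|/4$ and $J/|W|\le16/A$. Let $X=I-W$ and $X_w=X+w$. For every $w\in W$ we have $I\subseteq X_w\subseteq Q$. By \eqref{eq:shift} and \eqref{eq:trace}, every $\mu\in Q$ satisfies
\begin{equation}\label{eq:average}
\frac1{|W|}\sum_{w\in W:\ \mu\in X_w}p_{X_w}(\mu)=\frac1{|W|}\sum_{w\in W:\ \mu-w\in X}p_X(\mu-w)\le\frac J{|W|}\le\frac{16}A .
\end{equation}

For $\lambda\in\Gamma\cap X_w$, let $e_w(\lambda)=p_{\Gamma\cap X_w}(\lambda)-p_{X_w}(\lambda)$. This is nonnegative by \eqref{eq:monotone}. Removing columns does not increase the rank, so \eqref{eq:trace} gives
\begin{equation}\label{eq:transfer}
\sum_{\lambda\in\Gamma\cap X_w}e_w(\lambda)
=\rank G_{\Gamma\cap X_w}-\rank G_{X_w}+\sum_{\mu\in X_w\setminus\Gamma}p_{X_w}(\mu)
\le\sum_{\mu\in X_w\setminus\Gamma}p_{X_w}(\mu).
\end{equation}
For $\lambda\in\Gamma\cap I$, define $e(\lambda)$ as the mean of $e_w(\lambda)$ over $w\in W$. By \eqref{eq:monotone},
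\[
p_\Gamma(\lambda)\le p_{\Gamma\cap X_w}(\lambda)=p_{X_w}(\lambda)+e_w(\lambda).
\]
Averaging over $w$ and using \eqref{eq:average} proves the first claim. For the second, average \eqref{eq:transfer} over $w$ and apply \eqref{eq:average} to each of the $(A-M)J$ cells of $Q\setminus\Gamma$.
\end{proof}

All the lower bounds now follow.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Let $Q=[A]\times[J]$ and let $c$ be unimodular. For fixed $a$, the vectors $g_{(a,b)}/\sqrt J$, $b\in[J]$, form an orthonormal basis. Hence $G_QG_Q^*$ is $AJ$ times the identity, and $p_Q(\lambda)=1/A$ for all $\lambda\in Q$.

Let $0<\rho\le1$ and $\alpha=1/((1+\rho)A)$. By \eqref{eq:monotone} and \eqref{eq:weighted}, we have $\alpha\le P_\lambda\le1$ for $C\in[1,1+\rho]^\Gamma$. Thus $P_\lambda^2\le(1+\alpha)P_\lambda-\alpha$, and
\[
\frac1{|\Gamma|}\sum_{\lambda\in\Gamma}P_\lambda^2\le\frac{1+\alpha}M-\alpha .
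\]
Lemma~\ref{lem:information} gives a bound that is uniform in $J$,
\[
L\,\Risk_L^u(\Gamma)\ge\Bigl(\frac{1+\alpha}M-\alpha+\frac{160}{\rho^2L}\Bigr)^{-1}.
\]
Let $L\to\infty$ and then $\rho\to0$. The right-hand side tends to $MA/(A-M+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
We use Lemma~\ref{lem:information} with $\rho=1$. By \eqref{eq:weighted}, it always applies with $\Gamma'=\Gamma$ and $s=1/M$. This gives $\Risk_L(\Gamma)\ge1/(L/M+160)$, the second claim. If $A-M>A/8$, then $\kappa\le8M$, and the first claim follows as well.

Suppose that $A-M\le A/8$. Take $I$ from Lemma~\ref{lem:holes}, noting that it depends only on the box, and put $\Gamma'=\Gamma\cap I$. Then $|\Gamma'|\ge AJ/4-AJ/8=AJ/8\ge|\Gamma|/8$. Since $p_\Gamma\le1$, we have $p_\Gamma^2\le16p_\Gamma/A+e$ on $\Gamma'$. Therefore, for every $c$,
\[
\frac1{|\Gamma'|}\sum_{\lambda\in\Gamma'}P_\lambda^2
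\le\frac8{AJ}\cdot4\cdot\frac{16J(1+A-M)}A=\frac{512(1+A-M)}{A^2}\le\frac{512}\kappa .
\]
It follows that $\Risk_L(\Gamma)\ge1/(4096L/\kappa+1280)\ge2^{-13}\min\{1,\kappa/L\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}(a) and (b)]
Again let $\rho=1$. For (a), let $\Gamma'$ be the set of cells with $p_\Gamma(\lambda)\le2/M$ for the fixed weight vector. By \eqref{eq:trace}, $|\Gamma'|\ge|\Gamma|/2$. Lemma~\ref{lem:information} applies with $s=16/M^2$, so the risk is at least $1/(32L/M^2+320)$.

For (b), the boxes of area at least $M/(2n)$ cover at least half of $\Gamma$. Apply Lemma~\ref{lem:holes} to each of them, regarded as a support that fills its own box, so that $e=0$. Let $\Gamma'$ be the union of the resulting sets $I$. Then $|\Gamma'|\ge MJ/8$, and \eqref{eq:monotone} and \eqref{eq:weighted} give $P_\lambda\le64n/M$ on $\Gamma'$. As $\sum P_\lambda\le J$, we may take $s=512n/M^2$. The risk is at least $1/(4096nL/M^2+1280)$.
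\end{proof}

For a full box, Lemma~\ref{lem:holes} and \eqref{eq:variational} say that no cross-ambiguity function can concentrate on a central cell. This special case is in the spirit of the volume bounds of Price and Hofstetter \cite{PH65}.

\section{Scattering function estimation with changing weights}\label{sec:upper}
A sparse example shows how chirps concentrate the leverage. Let $n\ge4$, let $2^n$ divide $J$, and take
\[
\Gamma=\{1,2,4,\dots,2^{n-1}\}\times[J/4],\qquad m_j=J/2^{j+1}\quad(j\in[n]).
\]
For $k\ne j$, the number $m_j(2^k-2^j)$ is at distance at least $J/4$ from $J\Z$. So $m_j$ isolates the whole strip at delay $2^j$. Here $M=n/4$, and cycling through the $n$ slopes gives variance $4MC_\lambda^2/L$ when $n$ divides $L$. This matches the order in Theorem~\ref{thm:quadratic}(b) for $n=4M$, but the box is exponentially large and almost empty.

To prove Theorem~\ref{thm:sharp}(b) we need supports of any prescribed density. The proof of part (a) indicates what to look for: leverages close to $1$ or to $1/A$. For each slope in use, most lines in \eqref{eq:chirp} should therefore either meet the support in a single cell or lie almost entirely inside it. The complement of the support then resembles a Nikodym set. We make the slopes act on separate digits of the Doppler index, a device familiar from additive combinatorics \cite{Beh46}, and define the support by a checksum of these digits.

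\begin{lemma}\label{lem:construction}
Let $A,u,r$ be natural numbers with $u<r\le uA$, let $0<\theta<1/3$, and put
\[
\varphi=\frac{r-u}{uA}.
\]
Choose a multiple $K$ of $u$, a multiple $N$ of $A$ and any integer $J$ such that
\[
\varphi K\ge2\theta^{-2}\log(u/\theta),\qquad N\ge2AK/\theta,\qquad J\ge N^K/\theta .
\]
Then there is a set $E\subseteq[J]$ with $|E|\ge(1-3\theta)(u/r)J$ such that every cell of the support $[A]\times E$ is isolated by at least $(1-\theta)\varphi K$ of the slopes $1,N,\dots,N^{K-1}$.
\end{lemma}

\begin{proof}
Let $J'$ be the largest multiple of $N^K$ not exceeding $J$, so that $J'\ge(1-\theta)J$. For $b\in[J']$ and $j\in[K]$, let $d_j(b)$ be the digit of $N^j$ in the base $N$ expansion of $b$. Put $x_j(b)=d_j(b)\bmod A$ and
\[
h_j(b)=\begin{cases}(j\bmod u)+u\,x_j(b)&\text{if this number is less than }r,\\ 0&\text{otherwise.}\end{cases}
\]
For each of the $u$ integers $\sigma$ with $r-u\le\sigma<r$, let
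\[
H_\sigma=\{\sigma-s:\ s\in[r-u]\}\subseteq\{1,\dots,r-1\}.
\]
Call $b\in[J']$ \emph{typical} if
\begin{itemize}
\item[(i)] $A\le d_j(b)<N-A$ for all $j\in[K]$, and
\item[(ii)] for each such $\sigma$, at least $(1-\theta)\varphi K$ indices $j$ satisfy $h_j(b)\in H_\sigma$.
\end{itemize}

We first count the typical indices. Let $b$ be uniform in $[J']$. Its digits $d_j$ are independent and uniform in $[N]$, so (i) fails with probability at most $2AK/N\le\theta$. Since $A$ divides $N$, the $x_j$ are independent and uniform in $[A]$. Because $r\le uA$, the variable $h_j$ takes a given value $h\in\{1,\dots,r-1\}$ with probability $1/A$ if $j\equiv h\pmod u$, and never otherwise. The count in (ii) is thus a sum of independent Bernoulli variables with total mean $(r-u)(K/u)/A=\varphi K$. By Chernoff's inequality and a union bound over $\sigma$, (ii) fails with probability at most $u\,e^{-\theta^2\varphi K/2}\le\theta$. So there are at least $(1-2\theta)J'\ge(1-3\theta)J$ typical indices.

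For an offset $\sigma_0\in[r]$, define the checksum and the set
\[
\sigma(b)=\Bigl(\sigma_0+\sum_{j\in[K]}h_j(b)\Bigr)\bmod r,\qquad
E=\{b\text{ typical}:\ r-u\le\sigma(b)<r\}.
\]
Each typical $b$ belongs to $E$ for exactly $u$ of the $r$ offsets. Hence we can fix $\sigma_0$ so that $|E|\ge(1-3\theta)(u/r)J$.

Now let $(a,b)\in[A]\times E$, and let $j$ satisfy $h_j(b)\in H_{\sigma(b)}$. By (ii), it suffices to show that $N^j$ isolates $(a,b)$. Suppose that a different cell $(a',b')\in[A]\times E$ satisfies $b'\equiv b+N^j(a'-a)\pmod J$. Then $0<|a'-a|<A$. By (i), adding $N^j(a'-a)$ to $b$ causes no carry or borrow, and the result stays in $[J']$. So $b'$ equals this result and differs from $b$ only in the $j$-th digit. Moreover, $x_j(b')\ne x_j(b)$.

Put $s=\sigma(b)-h_j(b)$, which lies in $[r-u]$. Then
\[
\sigma(b')\equiv s+h_j(b')\pmod r,\qquad 0\le s+h_j(b')<2r-u .
\]
Since $b'\in E$, this forces $r-u\le s+h_j(b')<r$. The same inequalities hold for $s+h_j(b)=\sigma(b)$. Hence $h_j(b)$ and $h_j(b')$ are both nonzero and differ by less than $u$. But when both are nonzero, their difference is $u\,(x_j(b')-x_j(b))$, a nonzero multiple of $u$. This contradiction proves the lemma.
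\end{proof}

The simplest case is $u=1$, $r=2$. There the checksum records the parity of the number of digits congruent to $1$ modulo $A$, and the support fills about half of the box. If the $j$-th digit of $b\in E$ is congruent to $1$, every step along the line of slope $N^j$ changes the parity and leaves the support.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Choose a rational number $u/r\in(M/A,1)$. Then $u<r\le uA$, because $M\ge1$. As $u/r$ decreases to $M/A$, the number $\varphi=r/(uA)-1/A$ increases to $(A-M)/(MA)$. We can therefore choose first $u/r$ and then $\theta$ so that
\[
(1-3\theta)\frac ur\ge\frac MA,\qquad(1-\theta)\varphi\ge\frac1{1+\eps}\cdot\frac{A-M}{MA}.
\]
Take $K$, $N$ and, for $J\ge N^K/\theta$, the set $E$ from Lemma~\ref{lem:construction}. Let $\Gamma$ be any subset of $[A]\times E$ with $\lceil MJ\rceil$ elements. The fraction $\varphi_\lambda$ of the $K$ slopes that isolate a cell $\lambda\in\Gamma$ satisfies
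\begin{equation}\label{eq:fraction}
\frac1{\varphi_\lambda}\le(1+\eps)\frac{MA}{A-M}.
\end{equation}
Use each slope $L/K$ times, and let $\widehat C_\lambda$ be the mean of the observations \eqref{eq:isolate} over the $\varphi_\lambda L$ soundings that isolate $\lambda$. This estimator is unbiased and has variance $C_\lambda^2/(\varphi_\lambda L)$.
\end{proof}

The estimator needs one discrete Fourier transform per echo and inverts no matrix. It is also stable. If independent white proper Gaussian noise of known variance $\nu$ is added to each $y_k$, then subtracting $\nu/J$ keeps the estimator unbiased, and the variance bound holds with $(C_\lambda+\nu/J)^2$ in place of $C_\lambda^2$. Finally, \eqref{eq:chirp} applies to $Z(t,\gamma)$ throughout the cell. In the continuous model an isolating chirp therefore returns the whole patch of $\eta$, whether or not $C$ is constant on it.

For arbitrary supports we use a matched filter with random weights, a classical method \cite{Gaa68,Har02}. We only need to check that its variance is controlled by the area.

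\begin{proof}[Proof of Theorem~\ref{thm:quadratic}(c)]
In each sounding, let $c$ have independent standard proper Gaussian entries, and put
\[
Y_\lambda=J^{-2}\bigl(|\langle y,g_\lambda\rangle|^2-\|y\|^2\bigr),\qquad S=\sum_{\mu\in\Gamma}C_\mu\le2MJ .
\]
For $\mu\ne\lambda$, the unitary matrix $\pi(\lambda)^*\pi(\mu)$ has trace zero. Diagonalizing it gives $\langle g_\mu,g_\lambda\rangle=\sum_{k\in[J]}\omega_k(\xi_k-1)$, where $|\omega_k|=1$ and the $\xi_k$ are independent exponential variables with mean one. Hence
\[
\E|\langle g_\mu,g_\lambda\rangle|^2=J,\qquad\E|\langle g_\mu,g_\lambda\rangle|^4\le9J+3J(J-1)\le9J^2 .
\]
Also $\E\|c\|^4=J^2+J$ and $\E\|c\|^8\le24J^4$. It follows that $\E|\langle y,g_\lambda\rangle|^2=J^2C_\lambda+JS$ and $\E\|y\|^2=JS$, so $\E Y_\lambda=C_\lambda$.

Given $c$, the variable $\langle y,g_\lambda\rangle$ is proper Gaussian with variance $V=\sum_\mu C_\mu|\langle g_\mu,g_\lambda\rangle|^2$. By Minkowski's inequality, $(\E V^2)^{1/2}\le10J^2+3JS\le16MJ^2$. Moreover, $\E\|y\|^4\le2S^2\,\E\|c\|^4\le16M^2J^4$. Therefore
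\[
\E Y_\lambda^2\le J^{-4}\bigl(2\,\E V^2+\E\|y\|^4\bigr)\le528M^2 .
\]
Average $Y_\lambda$ over the $L$ soundings and use $C_\lambda\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
The constant estimator $\widehat C\equiv1$ has risk at most $1$, so it suffices to prove the bound $2^{11}\kappa/L$.

If $A-M\ge1$, take $\Gamma$ from the proof of Theorem~\ref{thm:sharp}(b) with $\eps=1$. Then \eqref{eq:fraction} gives $1/\varphi_\lambda\le4\kappa$. In each sounding choose one of the $K$ slopes uniformly at random. Record $|\eta_\lambda|^2/\varphi_\lambda$ if it isolates $\lambda$, and zero otherwise. The record has mean $C_\lambda$ and second moment $2C_\lambda^2/\varphi_\lambda$, so its average has risk at most $8\kappa/L$.

If $A-M<1$, then $\kappa\ge MA/2$. Let $J\ge\max\{A,2\}$ and take any $\Gamma\subseteq[A]\times[J]$ with $\lceil MJ\rceil$ cells. Its area is at most $\min\{3M/2,A\}$, so the square of its area is at most $3\kappa$. Theorem~\ref{thm:quadratic}(c) gives $\Risk_L(\Gamma)\le1584\kappa/L$.
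\end{proof}

\section{Conclusion}\label{sec:conclusion}
In the model \eqref{eq:model}, supports of the same area $M\ge1$ can differ by a factor of order $M$ in the number of soundings that they require. Inside a box of integer area $A$, on sufficiently fine grids, the least coefficient of $1/L$ in the risk is of order $MA/(A-M+1)$. For unimodular trains whose pulse rate equals the Doppler width of the box, this expression is asymptotically correct up to the factor $1+1/(A-M)$. On supports that fill any fixed proportion less than one of their box, changing the chirp can therefore improve on every estimator with a repeated train by a factor of order $M$. No procedure improves the coefficient beyond $M$.

The results concern a known support, periodic trains on a common grid, and estimation at the resolution of that grid. The lower bounds do not address scattering functions that are smooth across many cells. The dense examples show what is possible and are not meant as models of natural targets. For fixed $u$, $r$ and $\theta$, Lemma~\ref{lem:construction} uses only $O(A)$ chirps, but it requires $\log J$ to be of order $A\log A$. Theorem~\ref{thm:quadratic}(b) shows that some fragmentation is unavoidable. We have not determined the smallest period at which dense supports with linear cost exist, nor the sharp constant in Theorem~\ref{thm:general} for weights of varying modulus.

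\end{document}
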